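# Approximation With Fuzzy ART and Fuzzy ARTMAP Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy ART with an output perceptron and Fuzzy ARTMAP are known to be universal approximators, but the networks used to prove this have exponentially many $F_2$ nodes in the input dimension $m$. We show that exponential growth can be avoided without changing either architecture. For every $\epsilon\in(0,1]$ and all large $m$, every function on $[0,1]^m$ whose gradient has $L^2$ norm at most one can be approximated to within $\epsilon$ in $L^2$ using at most $\exp(m^{1-c\epsilon^{14}})$ nodes, where $c>0$ is an absolute constant. Subexponential bounds follow in every $L^p$, $p<\infty$, for bounded functions of bounded variation, and for classification problems whose decision boundary has bounded area. The proof shows that every low-degree polynomial on the Boolean cube is close to a decision list of sublinear width. We also show that exponentially many nodes are necessary if the categories tile the input space, or if the error is measured uniformly.

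**Keywords:** Adaptive Resonance Theory, Curse of Dimensionality, Decision Lists, Neural Networks, Universal Function Approximation.

## I. Introduction

A universal approximation theorem says that a suitable network exists, and the next question is how large it must be. For sigmoidal networks, Cybenko's theorem [1] was followed by Barron's dimension-independent rates [2]. For Lipschitz functions on a cube, two-layer ReLU networks of size polynomial in the dimension reach any fixed mean square accuracy [3]. These results depend on adding the responses of many hidden units. In Fuzzy ART [4] and Fuzzy ARTMAP [5], a single winning node determines the output, so the same arguments do not apply.

Verzi, Heileman, Georgiopoulos and Anagnostopoulos [6] proved that both ART architectures are universal approximators by assigning one node to each cell of a dyadic grid. They pointed out that their networks suffer from the curse of dimensionality, and suggested that a modified architecture, Boosted ART, might help. Many other variants have been designed to reduce the number of categories [7].

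In this paper we will show that the original architectures already avoid the curse. We use that term in its standard sense [8]: a problem suffers from the curse if, at some fixed accuracy, its cost grows exponentially with $m$. On the class $\|\nabla f\|_2\le1$, which contains all 1-Lipschitz functions, the grid needs $\exp(\Theta(m\log(1/\epsilon)))$ nodes for small $\epsilon$, and no other tiling by boxes does better. Our main result, Theorem 2, is that

$$N\le\exp\left(m^{1-c\epsilon^{14}}\right)$$

overlapping boxes are enough. Each box restricts a vanishing fraction of the coordinates. The winner nevertheless determines $f(x)$ accurately, because its victory also says that $x$ lies in none of the boxes of lower index.

The closest earlier results concern formulas and polytopes. Building on a random construction of Talagrand [9], O'Donnell and Wimmer [10] approximated the majority of $n$ bits by a union of $2^{O(\sqrt n)}$ subcubes. De, Nadimpalli and Servedio [11] used coordinate sampling and large deviation estimates to approximate $\ell_p$ balls in Gaussian space by subexponentially many halfspaces. Our use of random samples follows these works, whose targets are thresholds of a single sum of independent terms. For arbitrary Boolean functions, Blais and Tan [12] obtained approximating formulas whose width is a constant fraction of $n$. We know of no earlier sublinear width bound for all polynomials of a fixed degree, and of no subexponential bound for Fuzzy ART on the Lipschitz class.

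Section II describes the two architectures. Section III proves the upper bounds, first for Fuzzy ART and then for Fuzzy ARTMAP, and ends with lower bounds. Section IV discusses what remains open.

## II. Fuzzy ART and Fuzzy ARTMAP

As in [6], we study the functions that these networks compute once their weights are fixed.

### A. Fuzzy ART

**Inputs and Templates.** An input $x\in[0,1]^m$ is complement coded as $I=(x,x^c)$, where $x_i^c=1-x_i$. The $F_2$ layer has $N$ committed nodes. Node $j$ has a template $w_j=(a_j,b_j^c)$, which represents the box $R_j$ with lower corner $a_j$ and upper corner $b_j$. If $\wedge$ is the coordinatewise minimum and $\operatorname{dist}$ is the $\ell_1$ distance, then

$$\|w_j\|_1=m-\|b_j-a_j\|_1,\qquad \|I\wedge w_j\|_1=\|w_j\|_1-\operatorname{dist}(x,R_j).\tag{1}$$

**Competition.** Node $j$ passes the vigilance test if $\|I\wedge w_j\|_1\ge\rho m$. Among the nodes that pass, the winner maximizes

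$$T_j(x)=\frac{\|I\wedge w_j\|_1}{\alpha+\|w_j\|_1},\tag{2}$$

and ties go to the lowest index. We fix any choice parameter $0<\alpha\le1/2$. The uncommitted node has all weights equal to one, so its choice value is below $1/2$. It never wins in the networks we construct.

**Output.** The winner emits one and the other nodes emit zero. A linear output perceptron with weights $t_j$ therefore returns the weight of the winner. We call this system a *Fuzzy ART network with $N$ nodes*.

### B. Fuzzy ARTMAP

Fuzzy ARTMAP joins two Fuzzy ART modules through a MAP field. The A-side module categorizes inputs, and the B-side templates store labels. Each committed A-side node is linked to one B-side node, and the prediction is the label linked to the A-side winner. We measure size by the number of A-side nodes.

## III. Main Results

The proof has four steps. First, we will show that Fuzzy ART can compute any decision list, and that a narrow list needs few nodes. Next, we will split a multilinear form into a regular part and several parts of low rank. We will then approximate the regular part by a randomly ordered list, and the low-rank parts by induction on the degree. Finally, we will expand $f$ as a polynomial in the binary digits of its inputs.

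All function norms refer to the uniform probability measure. We write $|\cdot|$ for the Euclidean norm of a vector and $[d]$ for $\{1,\dots,d\}$.

### A. Decision Lists

A *subcube* of a Boolean cube is obtained by fixing some variables, and its *width* is the number of variables fixed. A *decision list* [13], or simply a *list*, is a finite sequence of labeled subcubes that together cover the cube. Its value at $x$ is the label of the first subcube containing $x$. Its width is the largest width of its subcubes. Labels may be vectors.

The first lemma applies the tie-breaking device of [6] to overlapping boxes.

**Lemma 1:** Let $g$ be a real-valued list of width at most $\omega\ge1$ whose variables are the first $\ell\ge1$ binary digits of $x_1,\dots,x_m$. Then a Fuzzy ART network with at most $(2^\ell m)^{\omega+1}$ nodes computes $g$ almost everywhere.

*Proof.* Let $r=\min(m,\lceil\omega\rceil)$. Consider the boxes in which exactly $r$ coordinates are confined to dyadic intervals of length $2^{-\ell}$ and the others are free. There are at most $(2^\ell m)^r$ of them. Up to a null set, each subcube of the list is a union of such boxes. Replace it by these boxes, keeping its label, and retain only the first occurrence of each box. Use the resulting sequence as $R_1,\dots,R_N$, with the labels as output weights.

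By (1), every template has norm $W=r(1-2^{-\ell})\ge1/2$. Take any $\rho\in[0,W/m]$. A node whose box contains $x$ passes the vigilance test and has choice value $W/(\alpha+W)\ge1/2$. Every other node has a smaller choice value. Hence the winner is the first box containing $x$. $\Diamond$

**Lemma 2:** Let $u$ be a list of width at most $\omega$. For each label $z$ of $u$, let $g_z$ be a list of width at most $\omega'$. Then $x\mapsto g_{u(x)}(x)$ is a list of width at most $\omega+\omega'$. In particular, a sum of lists is a list whose width is at most the sum of their widths.

*Proof.* Replace each entry $(D,z)$ of $u$ by the entries of $g_z$, in order, intersected with $D$. These intersections cover $D$, so the first new entry containing $x$ has the required label. $\Diamond$

### B. A Decomposition of Multilinear Forms

A *tensor of degree $d$ with $k$ outputs* is an array $F=(F_{i_1\dots i_d,a})$ with $i_r\in[n]$ and $a\in[k]$. On blocks $x_1,\dots,x_d\in\mathbb R^n$ it defines the vector

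$$F(x)=\Big(\sum_{i_1,\dots,i_d}F_{i_1\dots i_d,a}\,x_{1,i_1}\cdots x_{d,i_d}\Big)_{a\in[k]}.$$

Let $\|F\|$ be the Euclidean norm of the array. For independent uniform blocks in $\{-1,1\}^n$ we have $\mathbb E|F(x)|^2=\|F\|^2$.

For $J\subseteq[d]$, let $F_J$ be the matrix whose rows are indexed by $(i_r)_{r\in J}$ and whose columns are indexed by all other indices, including $a$. The *slice* $F^{r,i}$ is obtained by fixing $i_r=i$.

We use two real parameters satisfying

$$K\ge1,\qquad Q\ge K^{2d},\qquad k\le Q.\tag{3}$$

In Lemmas 3–6, $K$ is assumed to exceed a constant depending only on $d$. Through Theorem 1, the letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $d$. Put

$$\mathcal J=\{J\subseteq[d]:1\le|J|\le d/2\},\qquad \eta_j=Q^{-16d/j}.$$

We call $F$ *regular* if

$$\|F\|\le1,\qquad \|F_J\|_{\rm op}\le\eta_{|J|}\ \ (J\in\mathcal J),\qquad \|F^{r,i}\|\le\eta_1\ \ (\text{all }r,i).\tag{4}$$

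For $d\ge2$ the last condition follows from the second, since slices are rows of $F_{\{r\}}$.

Decompositions of polynomials into regular and structured parts appear in [14], [15]. Here the structured parts must also have bounded norms. Estimate (5) below, which provides this, is closely related to the operator form of weak monotonicity in [16].

**Lemma 3:** Let $d\ge2$ and $\|F\|\le1$. Then $F=G+\sum_{J\in\mathcal J}H^J$, where $G$ is regular, $\sum_J\|H^J\|^2\le2$, and the matrix $(H^J)_J$ has rank at most $\eta_{|J|}^{-2}$.

*Proof.* Let $G$ be the point nearest to $F$ in the convex set defined by $\|G_J\|_{\rm op}\le\eta_{|J|}$ for $J\in\mathcal J$. This set contains zero, so $\|G\|\le1$ and $\|F-G\|\le1$. In particular, $G$ is regular.

The constraints can be written as $\langle G,u\otimes v\rangle\le\eta_{|J|}$, where $u$ and $v$ are unit arrays on the indices inside and outside $J$. Their normals form a compact set, and zero satisfies every constraint strictly. By the Karush–Kuhn–Tucker conditions, $F-G$ is a finite nonnegative combination of the normals $u\otimes v$ of tight constraints. Let $H^J$ collect the terms belonging to $J$.

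For a tight constraint, $G_Jv=\eta_{|J|}u$ and $G_J^\top u=\eta_{|J|}v$. Thus the columns of $(H^J)_J$ lie in the eigenspace $E_J$ of $G_JG_J^\top$ with eigenvalue $\eta_{|J|}^2$. Since $\|G\|\le1$, this space has dimension at most $\eta_{|J|}^{-2}$.

It remains to bound the norms. Consider distinct $J,L\in\mathcal J$.

Suppose first that $J$ and $L$ are disjoint or nested. A tight normal satisfies

$$\eta_{|J|}uv^\top=uu^\top G_J=G_Jvv^\top.$$

It is therefore a positive multiple of an orthogonal projection of $G$, and the projection can be chosen to act either only on the indices in $J$ or only on those outside $J$. Given one tight normal for $J$ and one for $L$, choose the two projections to act on disjoint sets of indices. They then commute, so the two normals have nonnegative inner product. Hence $\langle H^J,H^L\rangle\ge0$.

Otherwise $A=J\cap L$, $B=J\setminus L$ and $B'=L\setminus J$ are all nonempty. Write

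$$H^J=\sum_\mu g_\mu\otimes\phi_\mu,\qquad H^L=\sum_\nu g'_\nu\otimes\psi_\nu,$$

where $(g_\mu)$ and $(g'_\nu)$ are orthonormal bases of $E_J$ and $E_L$. View $g_\mu$ as a matrix with row indices $A$ and column indices $B$, and $g'_\nu$ as a matrix with row indices $A$ and column indices $B'$. View $\phi_\mu$ and $\psi_\nu$ as matrices with row indices $B'$ and $B$, respectively.

In the positive semidefinite order, the projection onto $E_J$ is at most $\eta_{|J|}^{-2}G_JG_J^\top$. Taking the partial trace over $A$ gives

$$\sum_\mu g_\mu^\top g_\mu\preceq\eta_{|J|}^{-2}G_BG_B^\top\preceq4^{-d}\,\mathrm{Id},$$

because $\eta_{|B|}/\eta_{|J|}\le Q^{-64/d}\le2^{-d}$. The same bound holds for the $g'_\nu$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
|\langle H^J,H^L\rangle|&=\Big|\sum_{\mu,\nu}\langle g_\mu\psi_\nu,\,g'_\nu\phi_\mu\rangle\Big|\\
&\le\Big(\sum_{\mu,\nu}\|g_\mu\psi_\nu\|^2\Big)^{1/2}\Big(\sum_{\mu,\nu}\|g'_\nu\phi_\mu\|^2\Big)^{1/2}\le4^{-d}\|H^L\|\,\|H^J\|.
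\end{aligned}\tag{5}
$$

Since $|\mathcal J|\le2^d$, the two cases together give

$$1\ge\Big\|\sum_JH^J\Big\|^2\ge\sum_J\|H^J\|^2-4^{-d}\Big(\sum_J\|H^J\|\Big)^2\ge\frac12\sum_J\|H^J\|^2.\qquad\Diamond$$

### C. Lists for Regular Tensors

We will use a moment inequality of Adamczak and Wolff [17, Theorem 1.4], which builds on work of Latała [18]. Let $M$ be an array and $\mathcal P$ a partition of its indices. Write $\|M\|_{\mathcal P}$ for the supremum of $\langle M,\bigotimes_{B\in\mathcal P}u_B\rangle$ over unit arrays $u_B$. Note that $\|M\|_{\mathcal P}\le\|M\|$.

The case of the inequality that we need is as follows. Let $W$ be a polynomial of degree $h$ in independent variables bounded in absolute value by $\Lambda$. Suppose that $W$ and all its partial derivatives of order less than $h$ have mean zero. Then, for $p\ge2$,

$$\|W\|_p\le C_h\Lambda^h\sum_{\mathcal P}p^{|\mathcal P|/2}\,\|\nabla^hW\|_{\mathcal P},\tag{6}$$

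where $\mathcal P$ runs over the partitions of $[h]$.

In the next two lemmas, $\Phi$ is a tensor with one output such that $Q^{-3}\Phi$ is regular. Let $x$ be uniform on $\{-1,1\}^{dn}$. Independently, let $\delta_{r,i}$ be independent Bernoulli variables with mean $1/K$, which mark a random sample of the coordinates. Define

$$y_{r,i}=K\delta_{r,i}x_{r,i},\qquad v_r=\Phi(y_1,\dots,y_{r-1},\,\cdot\,,x_{r+1},\dots,x_d)\in\mathbb R^n.$$

Let $\Omega_r$ be the event

$$\max_i|v_{r,i}|\le Q^{-8},\qquad \Big||v_r|^2-K^{r-1}\|\Phi\|^2\Big|\le Q^{-8},\tag{7}$$

and let $\Omega=\bigcap_r\Omega_r$.

**Lemma 4:** $\mathbb P(\Omega^c)\le\exp(-Q^8/2)$.

*Proof.* For $d=1$ we have $v_1=\Phi$, and (7) follows from (4). Let $d\ge2$, fix $r$, and put $p=Q^8$. Set $z_s=y_s/\sqrt K$ for $s<r$ and $z_s=x_s$ for $s>r$. The coordinates of these vectors are independent, have mean zero and variance one, and are bounded by $\sqrt K$.

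We have $v_{r,i}=K^{(r-1)/2}\Phi^{r,i}(z)$. By (6),

$$\|v_{r,i}\|_p\le CK^{d-1}p^{(d-1)/2}\|\Phi^{r,i}\|\le Q^{4d}\|\Phi^{r,i}\|.$$

The numbers $\beta_i=Q^{4d+8}\|\Phi^{r,i}\|$ satisfy $\beta_i\le Q^{11-12d}\le1/e$. Markov's inequality gives

$$\mathbb P\big(\max_i|v_{r,i}|>Q^{-8}\big)\le\sum_i\beta_i^p\le e^{2-p}\sum_i\beta_i^2\le e^{2-p}Q^{8d+22}.\tag{8}$$

For the second condition in (7), expand each $z_sz_s^\top$ about the identity. This gives

$$|v_r|^2-K^{r-1}\|\Phi\|^2=K^{r-1}\sum_{\emptyset\ne J\subseteq[d]\setminus\{r\}}W_J,\qquad W_J=\Big\langle\Phi_J\Phi_J^\top,\bigotimes_{s\in J}(z_sz_s^\top-\mathrm{Id})\Big\rangle.\tag{9}$$

In a derivative of $W_J$ of order less than $2|J|$, some block in $J$ is differentiated at most once. Such a derivative therefore has mean zero. View $M=\Phi_J\Phi_J^\top$ as an array with $2|J|$ indices. The top derivative of $W_J$ is a sum of $(2|J|)!$ copies of $M$, with indices permuted and zeros added. We claim that every partition $\mathcal P$ with $j$ parts satisfies

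$$\|M\|_{\mathcal P}\le Q^{6-8\max(j,4)}.\tag{10}$$

One of $J$ and $[d]\setminus J$ belongs to $\mathcal J$, so $\|M\|\le\|\Phi_J\|_{\rm op}\|\Phi\|\le Q^{6-32}$. This proves (10) for $j\le4$.

If $j>4$, some part has at most $2d/j<d/2$ indices. It consists of a set $B$ of row indices and a set $B'$ of column indices of $M$. By symmetry we may assume $B\ne\emptyset$, so that $B\in\mathcal J$. Let $u$ be a unit array on this part, viewed as a matrix with row indices $B$. To contract $M$ with $u$, first form $u^\top\Phi_B$, whose norm is at most $\|\Phi_B\|_{\rm op}$. Then contract the result with the second copy of $\Phi$, which multiplies the norm by at most $\|\Phi\|$. Hence

$$\|M\|_{\mathcal P}\le\|\Phi_B\|_{\rm op}\|\Phi\|\le Q^{6-16d/|B|}\le Q^{6-8j},$$

and (10) is proved.

It follows that $p^{j/2}\|M\|_{\mathcal P}\le Q^{-10}$ for every $j$. By (6), the quantity in (9) has $L^p$ norm at most $CK^{2d}Q^{-10}\le Q^{-8}/e$. Its absolute value thus exceeds $Q^{-8}$ with probability at most $e^{-p}$. Adding this to (8) and summing over $r$ proves the lemma. $\Diamond$

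The next lemma says that, at most points, $e^{\Phi}$ is comparable to a nonnegative combination of indicators of narrow subcubes.

**Lemma 5:** Let $n\ge Q^8$. There are weights $\pi_\Phi(D)\ge0$ on the subcubes of width at most $3dn/K$, and an exceptional set of probability at most $\exp(-Q^8/4)$, such that

$$\tfrac12e^{\Phi(x)}\le\sum_{D\ni x}\pi_\Phi(D)\le2e^{\Phi(x)}\tag{11}$$

whenever $x$ is not exceptional and $|\Phi(x)|\le Q^4$.

*Proof.* Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation given $x$. Call $x$ exceptional if $\mathbb P_x(\Omega^c)>\exp(-Q^8/4)$. Lemma 4 and Markov's inequality give the stated bound on the exceptional set. Put

$$S=\{(r,i):\delta_{r,i}=1\},\qquad Y=\Phi(y_1,\dots,y_d),\qquad \sigma_r^2=(K-1)K^{r-1}\|\Phi\|^2.$$

Then $\sigma^2=\sum_r\sigma_r^2\le K^dQ^6\le Q^{13/2}$. Let $\mathcal O$ be the event that $|Y|\le Q^7$ and $|S|\le3dn/K$.

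A subcube $D$ specifies a set $S_D$ of coordinates and their values. When $S=S_D$ and $x\in D$, these data determine both $Y$ and $1_{\mathcal O}$. Using those values, define $\pi_\Phi(D)=\mathbb P(S=S_D)\,1_{\mathcal O}\,e^{Y-\sigma^2/2}$. Then

$$\sum_{D\ni x}\pi_\Phi(D)=e^{-\sigma^2/2}\,\mathbb E_x[1_{\mathcal O}e^Y].\tag{12}$$

Fix $x$ as in the statement. Replacing the blocks one at a time gives

$$Y=\Phi(x)+\sum_r\Delta_r,\qquad\Delta_r=\sum_iv_{r,i}x_{r,i}(K\delta_{r,i}-1).$$

The variable $\xi=K\delta_{r,i}-1$ has mean zero and variance $K-1$, and $|\xi|\le K$. Taylor's formula gives

$$\log\mathbb Ee^{u\xi}=\tfrac12(K-1)u^2+O(K^2|u|^3)\qquad(|u|\le1/K).$$

Both $v_r$ and $\Omega_r$ are determined by $x$ and $\delta_1,\dots,\delta_{r-1}$. On $\Omega_r$ we have $K^2\sum_i|v_{r,i}|^3\le2K^{d+1}Q^{-2}\le2/Q$. Therefore, on $\Omega_r$ and for $|\lambda|\le2$,

$$\log\mathbb E_x[e^{\lambda\Delta_r}\mid\delta_1,\dots,\delta_{r-1}]=\tfrac12\lambda^2\sigma_r^2+O(1/Q).$$

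Define $\tilde Y$ from $Y$ by replacing $\Delta_r$, whenever $\Omega_r$ fails, with an independent centered Gaussian of variance $\sigma_r^2$. Then $\tilde Y=Y$ on $\Omega$, and successive conditioning gives

$$\mathbb E_xe^{\lambda\tilde Y}=\exp\left(\lambda\Phi(x)+\tfrac12\lambda^2\sigma^2+O(1/Q)\right)\qquad(|\lambda|\le2).\tag{13}$$

Taking $\lambda=\pm1$ shows that $\mathbb P_x(|\tilde Y|>Q^7)\le4\exp(Q^4+\sigma^2/2-Q^7)$. Also $\mathbb E2^{|S|}\le e^{dn/K}$, so $\mathbb P(|S|>3dn/K)\le e^{-dn/K}\le e^{-Q^7}$. Consequently

$$\mathbb P_x\big((\mathcal O\cap\Omega)^c\big)\le e^{-Q^7/2}.$$

The variables $1_{\mathcal O}e^Y$ and $e^{\tilde Y}$ agree on $\mathcal O\cap\Omega$. By the Cauchy–Schwarz inequality,

$$\left|\mathbb E_x[1_{\mathcal O}e^Y]-\mathbb E_xe^{\tilde Y}\right|\le e^{Q^7}\mathbb P_x(\Omega^c)+e^{-Q^7/4}\left(\mathbb E_xe^{2\tilde Y}\right)^{1/2}.$$

After division by $\exp(\Phi(x)+\sigma^2/2)$, the right side is at most

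$$\exp(Q^7+Q^4-Q^8/4)+2\exp(\sigma^2/2-Q^7/4),$$

which tends to zero as $Q$ grows. Now (11) follows from (12) and from (13) with $\lambda=1$. $\Diamond$

We now turn these weights into an order of priority.

**Lemma 6:** Let $F$ be regular and $n\ge Q^8$. There is a list $g$ of width at most $3dn/K$ with $\|F-g\|_2\le C/K$.

*Proof.* Let $\Gamma=(Q^{-1}\mathbb Z\cap[-K,K])^k$. By (3), $|\Gamma|\le e^{Q^2}$, and $|t|\le K\sqrt k\le Q$ for $t\in\Gamma$. Define $\Phi_t(x)=Q^2\langle t,F(x)\rangle$. Then $Q^{-3}\Phi_t$ is regular, so Lemma 5 applies to each $\Phi_t$.

Call $x$ *good* if $|F(x)|\le K$ and $x$ is not exceptional for any $\Phi_t$. A good $x$ satisfies $|\Phi_t(x)|\le Q^4$ for every $t$. Applying (6) to each output gives $\big\||F|\big\|_8^2\le\sum_a\|F_a\|_8^2\le C$. Hence

$$\mathbb P(x\text{ is not good})\le CK^{-8}+e^{Q^2-Q^8/4}\le CK^{-8}.\tag{14}$$

Give each pair $(D,t)$ an independent exponential waiting time with rate $\pi_{\Phi_t}(D)\exp(-Q^2|t|^2/2)$, omitting pairs of rate zero. List the pairs in order of their waiting times, and append the whole cube with label zero.

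Among the pairs containing a given $x$, each comes first with probability proportional to its rate. If $x$ is good, (11) shows that the total rate of the pairs with label $t$ containing $x$ is within a factor of two of

$$\exp\left(\tfrac12Q^2|F(x)|^2\right)\exp\left(-\tfrac12Q^2|t-F(x)|^2\right).$$

The distribution of the output at $x$ is therefore at most four times the probability distribution on $\Gamma$ proportional to the second factor. The latter is a product distribution. Under it, $Qt_a$ is a discrete Gaussian on the integers in $[-KQ,KQ]$, with center $QF_a(x)$ in that interval. Its mean square distance from the center is bounded by an absolute constant. Thus the expected squared error at a good $x$ is at most $Ck/Q^2\le C/K^2$.

Replace each label by its nearest point in the ball of radius $K$. This does not increase the error at good points, and it bounds the error elsewhere by $K+|F(x)|$. By (14) and the Cauchy–Schwarz inequality, the points that are not good contribute at most $CK^2\cdot K^{-4}$ to the mean square error. So $\mathbb E\|F-g\|_2^2\le C/K^2$, and some ordering attains this bound. $\Diamond$

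### D. Lists for Arbitrary Polynomials

**Lemma 7:** Suppose that (3) holds and $n\ge Q^{33d^6}$. For every tensor $F$ of degree $d$ with $k$ outputs, there is a list $g$ of width at most $Cn/K$ with $\|F-g\|_2\le C\|F\|/K$.

*Proof.* We use induction on $d$. We may assume that $\|F\|=1$. We may also assume that $K$ is large, since otherwise $g=0$ suffices.

If $d=1$, at most $Q^{32}\le n/K$ slices have norm greater than $\eta_1$. A list that fixes the corresponding variables computes their contribution exactly. The remaining tensor is regular, so Lemmas 6 and 2 finish this case.

For $d\ge2$, apply Lemma 3. Lemma 6 handles $G$. By Lemma 2, it suffices to treat each $H=H^J$ separately. Put $j=|J|$ and $Q'=Q^{32d/j}$. Let $x'$ denote the blocks in $J$ and $x''$ the other blocks. The singular value decomposition of $H_J$ gives

$$H(x)=\sum_{\mu=1}^{k'}U_\mu(x')V_\mu(x''),\qquad k'\le Q'.$$

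Here the $V_\mu$ are orthonormal tensors of degree $d-j$ with $k$ outputs. The tensor $U=(U_\mu)$ has degree $j$ and $k'$ outputs, and $\|U\|=\|H\|\le2$.

Since $j\le d/2$, we have

$$(Q')^{33j^6}=Q^{33\cdot32dj^5}\le Q^{33d^6}\le n.$$

The induction hypothesis with parameters $K,Q'$ therefore gives a list $u(x')$ of width at most $Cn/K$ with $\|U-u\|_2\le C/K$. In particular, $\|u\|_2\le C$.

For each label $z$ of $u$, the tensor $V^z=\sum_\mu z_\mu V_\mu$ has norm $|z|$. The induction hypothesis with parameters $K,Q$ gives a list $g_z(x'')$ of width at most $Cn/K$ with $\|V^z-g_z\|_2\le C|z|/K$.

By Lemma 2, $g(x)=g_{u(x')}(x'')$ is a list of width at most $Cn/K$. Since $x'$ and $x''$ are independent,

$$\mathbb E\left[|H-g|^2\mid x'\right]\le2|U(x')-u(x')|^2+C|u(x')|^2/K^2.$$

Averaging over $x'$ gives $\|H-g\|_2\le C/K$. $\Diamond$

**Theorem 1:** Let $P$ be a real polynomial of degree at most $d$ on $\{-1,1\}^n$, and let $\gamma=1/(264d^7)$. There is a decision list $g$ of width at most $C_dn^{1-2\gamma}$ such that

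$$\|P-g\|_2\le C_dn^{-\gamma}\|P-\mathbb EP\|_2.$$

*Proof.* Write $P$ in multilinear form. By Lemma 2, it suffices to treat a homogeneous polynomial of degree $h\in[d]$ and norm one. We use the standard decoupling by random colorings.

Color each variable independently and uniformly with one of $h$ colors. Keep only the monomials containing one variable of each color, and multiply by $h^h/h!$. The resulting random polynomial has expectation $P$ and norm at most $C$. Put $K=n^{4\gamma}$. The average of $\lceil\sqrt K\rceil$ independent copies has expected squared distance at most $C/\sqrt K$ from $P$. Fix copies for which this bound holds.

Each copy is a tensor of degree $h$ with one output, whose blocks are the color classes padded to length $n$ with unused variables. Put $Q=K^{2d}$, so that $Q^{33d^6}=n$. Lemma 7 approximates each copy to within $C/K$ by a list of width at most $Cn/K$. The unused variables can be fixed at values that do not increase the error.

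The average of these lists has width at most $Cn/\sqrt K=Cn^{1-2\gamma}$. Its distance from $P$ is at most $CK^{-1/4}=Cn^{-\gamma}$. $\Diamond$

### E. Approximation With Fuzzy ART

We can now prove the main result. Let $H^1$ be the space of functions in $L^2([0,1]^m)$ with square-integrable weak gradient, and write $\|\nabla f\|_2^2=\int|\nabla f|^2$.

**Theorem 2:** Let $c=2^{-16}$. For every $\epsilon\in(0,1]$ there is an $m_0(\epsilon)$ with the following property. If $m\ge m_0(\epsilon)$ and $f\in H^1$, then some Fuzzy ART network with

$$N\le\exp\left(m^{1-c\epsilon^{14}}\right)$$

nodes computes a function $g$ satisfying $\|f-g\|_2\le\epsilon\|\nabla f\|_2$.

*Proof.* A constant needs only one node, so we may assume that $\|\nabla f\|_2=1$. Regard the $j$th binary digit of $x_i$ as a sign, indexed by $(i,j)$. These signs are independent and uniform. Their finite products form the orthonormal Walsh basis. Let $\hat f(A)$ be the coefficient of the product over $A$.

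Average $f$ in the variable $x_i$ over the dyadic intervals of length $2^{1-j}$. This removes exactly the terms containing a digit $(i,j')$ with $j'\ge j$. The Poincaré inequality on an interval therefore gives

$$\sum_{A\,\ni\,(i,j')\text{ for some }j'\ge j}\hat f(A)^2\le\frac{4^{1-j}}{\pi^2}\|\partial_if\|_2^2.\tag{15}$$

Summing over $i$ and $j$ shows that $\sum_A|A|\hat f(A)^2\le4/(3\pi^2)$.

Let $d=\lceil\epsilon^{-2}\rceil$, and let $\ell$ be the least positive integer with $2^{-\ell}\le\epsilon$. Let $P$ consist of the terms of degree at most $d$ that use only the first $\ell$ digits of each coordinate. The preceding bound, together with (15) for $j=\ell+1$, gives

$$\|f-P\|_2^2\le\frac4{3\pi^2d}+\frac{4^{-\ell}}{\pi^2}\le\frac{\epsilon^2}4,\qquad\|P-\mathbb EP\|_2\le1.$$

Apply Theorem 1 with $n=\ell m$. For large $m$, the resulting list is within $\epsilon/2$ of $P$, and hence within $\epsilon$ of $f$. By Lemma 1, it is computed by a network with

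$$\log N\le\left(C_d(\ell m)^{1-2\gamma}+1\right)\log(2^\ell m)\le m^{1-\gamma},$$

again for large $m$. Both thresholds on $m$ depend only on $\epsilon$. Finally, $d\le2\epsilon^{-2}$ implies $\gamma\ge c\epsilon^{14}$. $\Diamond$

### F. Approximation and Classification With Fuzzy ARTMAP

The networks above pass to Fuzzy ARTMAP as in [6]. Keep the Fuzzy ART module as the A-side. Create one B-side template for each distinct output weight, rescaling the labels to $[0,1]$ if necessary, and link node $j$ to the template storing $t_j$. Thus **Theorem 2 holds for Fuzzy ARTMAP with the same bound.**

For classification we need discontinuous targets. Let $V(f)$ be the total variation of $f$ in the open cube. Equivalently, $V(f)$ is the infimum of $\liminf\int|\nabla f_j|$ over Lipschitz functions $f_j$ converging to $f$ in $L^1$. For an indicator function, it is the area (perimeter) of the decision boundary inside the cube.

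**Theorem 3:** Fix $L\ge1$, $1\le p<\infty$ and $\epsilon\in(0,1]$. There are $c'>0$ and $m_1$, depending only on these numbers, with the following property. If $m\ge m_1$ and $f:[0,1]^m\to[0,1]$ satisfies $V(f)\le L$, then some Fuzzy ARTMAP network with at most $\exp(m^{1-c'})$ nodes computes a function $g$ with $\|f-g\|_p\le\epsilon$. If $f$ is an indicator, then $g$ can be chosen to be a two-class classifier with error probability at most $\epsilon$.

*Proof.* Extend $f$ by reflection to be even and 2-periodic in every coordinate. Put $f_\tau(x)=\mathbb Ef(x+\tau Z)$, where $Z$ is a standard Gaussian vector. If $f$ is Lipschitz, translation invariance on the period torus gives

$$\|f-f_\tau\|_1\le\tau\int\mathbb E|\langle\nabla f,Z\rangle|\le\tau\int|\nabla f|.$$

By approximation, $\|f-f_\tau\|_1\le\tau L$ in general. Also $\nabla f_\tau(x)=\tau^{-1}\mathbb E[Zf(x+\tau Z)]$. Pairing this with an arbitrary unit vector shows that $|\nabla f_\tau|\le1/\tau$.

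Take $\tau=\epsilon^p/(4L)$, and apply Theorem 2 to $f_\tau$ with accuracy $\tau\epsilon^p/4$. The resulting network satisfies $\|f-g\|_1\le\epsilon^p/2$. Clipping its labels to $[0,1]$ gives $\|f-g\|_p\le\epsilon$. If $f$ is an indicator, rounding the labels to $\{0,1\}$ gives error probability at most $\epsilon^p$. $\Diamond$

For example, every hyperplane section of the unit cube has area at most $\sqrt2$ [19]. Theorem 3 therefore applies, with $L=\sqrt2\,k$, to every Boolean combination of $k$ threshold perceptrons, whatever their weights.

### G. Lower Bounds

The last theorem shows that overlap and an averaged error are both essential. It also shows that networks of the kind we constructed cannot have polynomial size. Let

$$f_0(x)=m^{-1/2}\sum_{i=1}^m\left(x_i-\tfrac12\right),$$

so that $|\nabla f_0|=1$. Part (b) adapts the average sensitivity bound for formulas (see [10], [20]), and part (c) is a standard counting argument.

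**Theorem 4:**

(a) If $g$ is constant on each of $N$ boxes that tile the cube and $\|f_0-g\|_2\le\epsilon$, then $N\ge(12\epsilon^2)^{-m/2}$.

(b) Suppose that almost every input to a network lies in the box of its winner. If the output satisfies $\|f_0-g\|_2\le1/10$, then $N\ge\exp(\sqrt m/50)$.

(c) There is a 1-Lipschitz function $f$ such that every network with $\sup|f-g|<1/2$ has $N\ge2^m/(Cm^2)$, where $C$ is absolute.

Parts (b) and (c) hold even if each node has its own vigilance parameter.

*Proof.* (a) On a box with sides $s_i$ and volume $v$, the variance of $f_0$ is $\sum_is_i^2/(12m)\ge v^{2/m}/12$. Summing over the boxes and using convexity gives $12\epsilon^2\ge\sum_jv_j^{1+2/m}\ge N^{-2/m}$.

(b) By (1) and (2), the choice value of a node and the outcome of its vigilance test are constant on its box. Discard the nodes that fail the test there. The winner is then almost everywhere the first box containing $x$ in a fixed order. Number the boxes in this order, and let $j(x)$ be the winner.

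Let $\phi$ be clipping to $[-1,1]$. We have $u\phi(u)\ge u^2-u^4/4$, $\mathbb Ef_0^2=1/12$ and $\mathbb Ef_0^4\le1/48$. Therefore

$$\mathbb E[f_0\,\phi(g)]\ge\frac1{12}-\frac1{192}-\frac1{10\sqrt{12}}\ge\frac1{25}.$$

Let $X$ be uniform, and obtain $X'$ by resampling its $i$th coordinate. Let $s_i$ be the $i$th side length of $R_{j(X)}$. Since $X$ and $X'$ are exchangeable,

$$\mathbb E\left[(X_i-\tfrac12)\phi(g(X))\right]\le\mathbb P(j(X)\ne j(X'))=2\,\mathbb P(j(X)<j(X'))\le2\,\mathbb E(1-s_i).$$

The last step holds because $j(X)<j(X')$ forces $X'\notin R_{j(X)}$. Now $\sum_i(1-s_i)\le-\log\operatorname{vol}(R_{j(X)})$, and $\mathbb P(j(X)=j)\le\operatorname{vol}(R_j)$ for every $j$. So $\mathbb E\sum_i(1-s_i)$ is at most the entropy of $j(X)$, which is at most $\log N$. Summing over $i$ gives $\sqrt m/25\le2\log N$.

(c) Each of the $2^{2^m}$ labelings of the vertices by zero and one extends to a 1-Lipschitz function on the cube. Suppose that all these extensions can be approximated with $N\le2^m$ nodes. A network has at most $v=(2m+2)N+1$ real parameters. At a vertex, $\|I\wedge w_j\|_1$ is linear in $w_j$. Hence the rounded outputs at all vertices are determined by the signs of at most $s=4N^22^m$ polynomials of degree at most two in the parameters. By Warren's bound, in the form given in [21], such polynomials have at most $(16es/v)^v$ sign patterns. Taking logarithms gives $2^m\le Cm^2N$. $\Diamond$

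## IV. Concluding Remarks

We have shown that Fuzzy ART and Fuzzy ARTMAP do not suffer from the curse of dimensionality on the Sobolev class $\|\nabla f\|_2\le1$, or on classification problems with bounded boundary area. The exponential size of the grid construction comes from tiling the input space. The standard choice function, a single vigilance value and tie-breaking by index are enough to remove it.

Theorem 1 also has a consequence outside adaptive resonance theory. Suppose that a $\{-1,1\}$-valued function on the Boolean cube has Fourier weight at most $\epsilon$ above a fixed degree $d$. Taking the sign of the list in Theorem 1 shows that the function agrees, outside a set of probability $\epsilon+o(1)$, with a decision list of width $O(n^{1-2\gamma})$. In particular, every uniformly noise-stable family can be approximated by decision lists of sublinear width.

These results have limits. They concern representation, as do those of [6], and we do not claim that the ART learning rule finds the networks. The error is measured under the uniform distribution, and the threshold $m_0(\epsilon)$ supplied by the proof is very large. The optimal exponent also remains open. For networks in which the winner contains the input, and for small fixed $\epsilon$, the worst-case value of $\log N$ lies between $\sqrt m/50$ and $m^{1-c\epsilon^{14}}$. We do not know whether the exponent must tend to one as $\epsilon$ tends to zero, or how much can be gained by letting nodes win outside their boxes.
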